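# When Is a Soft-Minimum Layer an Optimal Transport Map?

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian convex potential maps are generative layers built from minima of squared distances. Their theory concerns the hard minimum, but they are trained with a LogSumExp soft minimum at a temperature $\gamma>0$. Whether the smoothed layer is still an optimal transport map has remained open on general manifolds. We settle this question on every closed Riemannian manifold, with no assumption on the cut locus. There is a critical temperature $\gamma_\star\in[0,\infty]$, given by an explicit curvature formula, such that all soft-minimum layers are optimal exactly when $\gamma\le\gamma_\star$. Above it, two sites already give a counterexample. The same threshold governs the invertibility of entropic transport maps. We prove that $\gamma_\star=\infty$ on compact Lie groups, Grassmannians and all other normal homogeneous spaces, that $\gamma_\star=0$ if any sectional curvature is negative, and that every intermediate value occurs.

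## 1. Introduction

Generative layers based on optimal transport (OT) inherit their guarantees from a constraint on a scalar potential. On a Riemannian manifold with cost $c=\frac12d^2$, the map $x\mapsto\exp_x(-\nabla\phi(x))$ is optimal when $\phi$ is $c$-concave (McCann, 2001). Riemannian Convex Potential Maps (RCPMs; Cohen et al., 2021) meet this constraint by taking $\phi=\min_i(c(\cdot,y_i)+\alpha_i)$. The resulting map has finitely many values, so it cannot produce a density. Training therefore uses the smoothed potential

$$\phi(x)=-\gamma\log\sum_{i=1}^m\exp\Big(-\frac{c(x,y_i)+\alpha_i}{\gamma}\Big).\tag{1}$$

In Euclidean space this substitution is harmless, because $\frac12|x|^2-\phi$ is a LogSumExp of affine functions and hence convex. The same fact makes entropic maps gradients of convex functions (Pooladian and Niles-Weed, 2021) and Gaussian posterior means proximal operators (Gribonval, 2011). On a manifold the argument is unavailable, and the theory of Cohen et al. leaves open whether (1) is $c$-concave.

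Existing results give a sufficient condition. A soft minimum is an infimum of shifted convex combinations, so it preserves $c$-concavity wherever convex combinations do. This covers spheres, their products and their quotients (Figalli et al., 2011; Kim and McCann, 2012). It gives no necessary condition and does not explain the role of the temperature.

**We answer the question on every closed manifold.** Soft minima at temperature $\gamma$ preserve $c$-concavity if and only if the cross-curvature $S$ satisfies
$$S(\xi,\eta)\ge-\frac2\gamma\langle\xi,\eta\rangle^2 .$$
The inequality is imposed only away from the cut locus, while the conclusion is global. It defines a critical temperature, which also separates invertible from non-invertible entropic maps. We show that the inequality holds at every temperature on rotation groups, Grassmannians, flag manifolds and Stiefel manifolds with their canonical metrics. We also construct manifolds on which it holds at low temperatures and fails at high ones.

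## 2. Background

We work on a smooth, connected, compact Riemannian manifold $(\mathcal M,g)$ without boundary, and set $c=\frac12d^2$. Symmetric bilinear forms are identified with self-adjoint operators and ordered in the usual way. Appendix A collects the geometric facts that we use, and Appendix B discusses earlier work.

### 2.1 Background on Optimal Transport

For continuous $f$, let $f^c(y)=\min_x(c(x,y)-f(x))$. A function is *$c$-concave* if it is the $c$-transform of a continuous function, or equivalently if $f=f^{cc}$. Such functions are Lipschitz. Wherever $f$ is differentiable, we write
$$T_f(x)=\exp_x(-\nabla f(x)).$$

We use two results of McCann (2001, Theorems 8 and 9), valid for any probability measure $\mu\ll\mathrm{vol}$. If $f$ is $c$-concave, then $T_f$ is an optimal map from $\mu$ to $(T_f)_\#\mu$. Conversely, every optimal map with source $\mu$ agrees $\mu$-a.e. with $T_f$ for some $c$-concave $f$.

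### 2.2 Background on Soft-Minimum Layers

Let $\operatorname{smin}_\gamma(a_1,\dots,a_m)=-\gamma\log\sum_ie^{-a_i/\gamma}$. For a finite nonzero Borel measure $\nu$, define
$$\phi_{\gamma,\nu}(x)=-\gamma\log\int e^{-c(x,y)/\gamma}\,d\nu(y).$$
Finitely supported measures give (1), and their atoms are called *sites*. General measures give the dual potentials of entropic OT.

Let $\theta_x$ be the probability measure proportional to $e^{-c(x,\cdot)/\gamma}\nu$. If $\nu(\mathrm{Cut}(x))=0$, dominated convergence gives
$$T_{\phi_{\gamma,\nu}}(x)=\exp_x\Big(\int\log_xy\,d\theta_x(y)\Big).\tag{2}$$
This is the Riemannian entropic map. It is also a step of Riemannian mean shift with a Gaussian kernel (Subbarao and Meer, 2009).

If the $f_i$ are smooth and $f=\operatorname{smin}_\gamma(f_1,\dots,f_m)$, then
$$\nabla f=\mathbb E\,\nabla f_i,\qquad \operatorname{Hess}f=\mathbb E\operatorname{Hess}f_i-\gamma^{-1}\operatorname{Cov}(\nabla f_i),\tag{3}$$
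where $i$ is drawn with probability proportional to $e^{-f_i/\gamma}$. The same identities hold for integrals in place of sums.

### 2.3 Background on Cross-Curvature

Define the set of minimizing vectors and the injectivity domain by
$$\Sigma_x=\{v\in T_x\mathcal M:d(x,\exp_xv)=|v|\},\qquad I_x=\bigcup_{0\le t<1}t\,\Sigma_x .$$
Let $N_x\supset I_x$ consist of those $v$ for which $d\exp_x$ is nonsingular on the whole segment $[0,v]$. Dropping the subscript denotes the union over $x$. In $T\mathcal M$, the set $\Sigma$ is compact and the sets $I$ and $N$ are open.

For $v\in I_x$, let $A(v)$ be the Hessian at $x$ of $c(\cdot,\exp_xv)$. This form extends smoothly to $N$ (Appendix A). We write $A_t(v)=A(tv)/t$ for $t>0$.

The *cross-curvature* (Ma et al., 2005; Kim and McCann, 2010) is, in our normalization,
$$S_v(\xi,\eta)=-\frac{d^2}{dh^2}\Big|_{h=0}A(v+h\eta)(\xi,\xi),\qquad v\in I_x,\quad\xi,\eta\in T_x\mathcal M .$$

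**Definition 2.1 (Critical Temperature).** With the convention $\inf\varnothing=\infty$, set
$$\gamma_\star(\mathcal M)=\inf\left\{\frac{2\langle\xi,\eta\rangle^2}{-S_v(\xi,\eta)}\;:\;x\in\mathcal M,\ v\in I_x,\ S_v(\xi,\eta)<0\right\}.$$

Thus $\gamma\le\gamma_\star$ if and only if, for all $x$ and $\xi$,
$$v\longmapsto A(v)(\xi,\xi)-\gamma^{-1}\langle v,\xi\rangle^2\quad\text{has nonpositive Hessian on }I_x.\tag{4}$$

## 3. Why Smoothing Can Destroy Optimality

Call a map *optimal* if it is an optimal transport map from the uniform probability measure to its pushforward.

By (3), a soft minimum averages the Hessians of its components and subtracts a covariance. Optimality requires the result to be at most $A(v)$, where $v$ is the averaged displacement. Cross-curvature measures the error made in this averaging, and the covariance can compensate for only a limited amount of it.

**Theorem 3.1 (Two-Site Obstruction).** *If $\gamma>\gamma_\star(\mathcal M)$, there is a potential (1) with $m=2$ whose map is not optimal. In particular, this potential is not $c$-concave.*

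Under negative curvature, changing the smoothing rule does not help.

**Corollary 3.2 (Negative Curvature).** *Suppose some sectional curvature of $\mathcal M$ is negative. Then $\gamma_\star(\mathcal M)=0$. Moreover, let $\sigma\in C^2(\mathbb R^2)$ satisfy $\sigma(a+t,b+t)=\sigma(a,b)+t$ and $\sup|\sigma-\min|<\infty$. Then some potential $\sigma(c(\cdot,y_1)+\alpha_1,\,c(\cdot,y_2)+\alpha_2)$ has a non-optimal map.*

Both statements are proved in Appendix C.1. The corollary applies to a torus of revolution in $\mathbb R^3$ and to every metric on an orientable surface of genus at least two.

## 4. Soft-Minimum Layers Are Optimal up to the Critical Temperature

Our main theorem says that two nearby sites are the only obstruction.

**Theorem 4.1 (Characterization).** *For $\gamma\in(0,\infty)$, the following are equivalent.*

- *(a) $\gamma\le\gamma_\star(\mathcal M)$.*
- *(b) $\operatorname{smin}_\gamma(\phi_1,\dots,\phi_m)$ is $c$-concave whenever $\phi_1,\dots,\phi_m$ are.*
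- *(c) $\phi_{\gamma,\nu}$ is $c$-concave for every finite nonzero measure $\nu$.*
- *(d) Every potential (1) with two sites has an optimal map.*

Under these conditions, (2) is an optimal transport map from every absolutely continuous source. By Lemma A.2, it is also the proximal operator of the penalty $-\phi_{\gamma,\nu}^c$.

The difficult implication is (a)$\Rightarrow$(b). One would like to apply Jensen's inequality to (4), but $I_x$ is not known in advance to be convex. The potentials are also singular on the cut locus, and a Hessian inequality is only local. The proof has three steps.

**Step 1: A Local Test for Smooth Potentials.** A strict Hessian inequality that holds everywhere has a global consequence, by a covering argument.

**Lemma 4.2.** *Let $f$ be smooth and $t>0$. Suppose that $-t\nabla f(x)\in N_x$ and $\operatorname{Hess}f(x)<A_t(-\nabla f(x))$ for every $x$. Then $tf$ is $c$-concave, and $-t\nabla f(x)\in\Sigma_x$ for every $x$.*

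The proof is in Appendix C.2.

**Step 2: Smoothing Across the Cut Locus.** We stop geodesics at a fraction $s<1$ of their length and apply a second soft minimum at very low temperature. This produces smooth approximations that retain the structure of (3).

**Lemma 4.3.** *Let $\phi=\operatorname{smin}_\gamma(\phi_1,\dots,\phi_m)$, where $m\ge1$ and each $\phi_i$ is $c$-concave. For every $s\in(0,1)$ and $\delta>0$, there is a smooth $f$ with $\|f-\phi\|_\infty\le\delta$ and the following property. At every $x$ there is a random vector $V\in\Sigma_x$ such that*
$$|\nabla f(x)+\mathbb EV|\le\delta,\qquad\operatorname{Hess}f(x)\le\mathbb EA_s(V)-\gamma^{-1}\operatorname{Cov}(V)+\delta g.\tag{5}$$

The proof, in Appendix C.3, uses no curvature assumption.

**Step 3: Continuation in the Step Size.** For small $t$, the convex hull of $t\Sigma_x$ lies in $I_x$, so Jensen's inequality applies there. Lemmas 4.2 and 4.3 then show that the range of such $t$ cannot end before $1$.

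**Proposition 4.4.** *If $0<\gamma\le\gamma_\star(\mathcal M)$, then every $\Sigma_x$ is convex and statement (b) of Theorem 4.1 holds.*

Proposition 4.4 and Theorem 4.1 are proved in Appendix C.4.

**Invertibility.** A normalizing flow must also be injective. The same threshold decides this.

**Theorem 4.5 (Invertibility Threshold).** *There is $r=r(\mathcal M)>0$ such that the following hold for $T=T_{\phi_{\gamma,\nu}}$.*

- *(i) If $\gamma<\gamma_\star$ and $\nu\ll\mathrm{vol}$, then $T$ is a homeomorphism of $\mathcal M$.*
- *(ii) Suppose $\gamma<\gamma_\star$, the measure $\nu$ has finitely many sites $y_i$, and every point is within distance $r$ of a site. Then $T$ is a diffeomorphism from the open full-measure set $\mathcal M\setminus\bigcup_i\mathrm{Cut}(y_i)$ onto its image.*
- *(iii) If $\gamma>\gamma_\star$, there is a measure $\nu$ with smooth positive density for which $T$ is not injective.*

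The proof is in Appendix C.5. Part (ii) justifies the change-of-variables formula for a smoothed RCPM layer with sufficiently dense sites.

## 5. The Critical Temperature of Particular Manifolds

A *normal homogeneous space* is a quotient $G/H$ of a compact connected Lie group by a closed subgroup, with the metric induced by a bi-invariant metric on $G$.

**Theorem 5.1 (Manifolds on Which Every Temperature Works).** *A compact connected Lie group with a bi-invariant metric has $\gamma_\star=\infty$. If $\mathcal M\to\mathcal B$ is a Riemannian submersion of closed connected manifolds, then $\gamma_\star(\mathcal B)\ge\gamma_\star(\mathcal M)$. Hence every normal homogeneous space has $\gamma_\star=\infty$.*

The proof is in Appendix C.6. The theorem covers spheres, flat tori, $\mathrm{SO}(n)$, $\mathrm{SU}(n)$, Grassmannians, flag and Stiefel manifolds with their normal metrics, and products of these.

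The choice of metric matters. The Stiefel manifold of $k$-frames in $\mathbb R^n$, with $2\le k<n$, has $\gamma_\star=\infty$ in its canonical metric. In the metric induced from $\mathbb R^{n\times k}$ it has $\gamma_\star=0$. Indeed, at the standard frame the Gauss equation gives curvature $-\frac12$ for the plane spanned by $e_{k+1}e_1^\top$ and $e_{k+1}e_2^\top$ (see also Zimmermann and Stoye, 2024).

The transition can also occur at a finite positive temperature.

**Theorem 5.2 (Every Threshold Occurs).** *For each $\gamma_0\in(0,\infty)$, there is a smooth metric on $\mathbb{RP}^2$ with $\gamma_\star=\gamma_0$.*

The proof is in Appendix C.7. In particular, nonnegative cross-curvature is not necessary for soft minima to preserve $c$-concavity.

## 6. Discussion and Limitations

On a normal homogeneous space, the temperature of a soft-minimum layer can be tuned freely without losing optimality. If there is negative curvature anywhere, no temperature guarantees optimality. A guarantee must then come from another mechanism, such as an explicit $c$-transform.

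Our statements are uniform over sites and offsets, so a particular trained layer may still be optimal above $\gamma_\star$. We treat only closed manifolds and the quadratic cost. Optimality is settled at $\gamma=\gamma_\star$, but invertibility at that one temperature is not. Theorem 4.5(ii) does not assert that a layer with finitely many sites is surjective.

## Appendix A. Review on Jacobi Fields and $c$-Concavity

We use standard facts about cut loci and index forms (Sakai, 1996). The cut time is continuous and positive on the unit tangent bundle, and each cut locus has volume zero. If $v\in I_x$, then $v$ is the only minimizing vector from $x$ to $\exp_xv$, and $c$ is smooth near $(x,\exp_xv)$.

**The Extended Hessian.** Suppose $tv\in N_x$. Along $u\mapsto\exp_x(uv)$ there is a unique Jacobi field $J$ with $J(0)=\xi$ and $J(t)=0$. The formula
$$A_t(v)\xi=-J'(0)$$
agrees with Section 2.3 when $tv\in I_x$, and defines the smooth extension to $N$. By the index lemma, $A_t(v)(\xi,\xi)$ is the minimum of the index form on $[0,t]$ over piecewise smooth fields with these boundary values. The field $J$ is the only minimizer.

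**Lemma A.1.**

- *(i) If $0<t<s$ and $sv\in N$, then $A_t(v)>A_s(v)$.*
- *(ii) If $tv\in N$ for all $t\in(0,\tau)$, and $A_t(v)$ is bounded below as $t\uparrow\tau$, then $\tau v\in N$.*
- *(iii) Let $f$ be smooth near $x$, let $v=-\nabla f(x)$, and suppose $tv\in N$. Then $dT_{tf}(x)$ is singular if and only if $A_t(v)-\operatorname{Hess}f(x)$ is singular.*

*Proof.* (i) Let $\xi\ne0$, and extend the minimizer on $[0,t]$ by zero to $[0,s]$. The extension has the same index. It is not a Jacobi field, so it is not the minimizer on $[0,s]$.

(ii) By (i), $A_t(v)$ converges as $t\uparrow\tau$. Passing to the limit in the initial conditions gives, for each $\xi$, a Jacobi field $J$ with $J(0)=\xi$ and $J(\tau)=0$. Let $Y$ be a Jacobi field that vanishes at $0$ and $\tau$. The Wronskian $\langle J,Y'\rangle-\langle J',Y\rangle$ is constant and vanishes at $\tau$. Hence $\langle\xi,Y'(0)\rangle=0$ for all $\xi$, and $Y=0$.

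(iii) We have $dT_{tf}(x)\xi=J(t)$ for the Jacobi field with $J(0)=\xi$ and $J'(0)=-\operatorname{Hess}f(x)\xi$. This field vanishes at $t$ exactly when $J'(0)=-A_t(v)\xi$. ∎

**Contact Points.** For $s\in(0,1)$, the triangle and Cauchy–Schwarz inequalities give
$$c(x,y)\le\frac{c(x,z)}s+\frac{c(z,y)}{1-s}.\tag{6}$$
Equality holds exactly when $z=\exp_x(sv)$ for some $v\in\Sigma_x$ with $\exp_xv=y$. For such a $z$, the right side is smooth in $x$ with gradient $-v$. Therefore
$$c(\exp_x\xi,y)\le c(x,y)-\langle v,\xi\rangle+O(|\xi|^2)\qquad(v\in\Sigma_x,\ y=\exp_xv).\tag{7}$$

**Lemma A.2.** *Let $f$ be continuous.*

- *(i) $f$ is $c$-concave if and only if every $x$ minimizes $c(\cdot,y)-f$ for some $y$.*
- *(ii) If $x$ minimizes $c(\cdot,y)-f$ and $f$ is differentiable at $x$, then $-\nabla f(x)\in\Sigma_x$ and $y=T_f(x)$.*
- *(iii) If $f$ is differentiable everywhere, then $T_f$ is surjective. If $T_f$ is also injective, then $f$ is $c$-concave and $-\nabla f$ takes values in $\Sigma$.*
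- *(iv) Uniform limits of $c$-concave functions are $c$-concave.*

*Proof.* (i) We always have $f\le f^{cc}$. Equality holds at $x$ exactly when $f(x)+f^c(y)=c(x,y)$ for some $y$.

(ii) Choose $v\in\Sigma_x$ with $\exp_xv=y$. By minimality and (7), $f(\exp_x\xi)-f(x)\le-\langle v,\xi\rangle+O(|\xi|^2)$. Hence $\nabla f(x)=-v$.

(iii) For each $y$, the function $c(\cdot,y)-f$ has a minimizer, and by (ii) this minimizer is a preimage of $y$. If $T_f$ is injective, the minimizer for $y=T_f(x)$ must be $x$. Now apply (i) and (ii).

(iv) The $c$-transform is nonexpansive in the uniform norm (see, e.g., Micheli et al., 2026), because it reverses order and $(f+a)^c=f^c-a$ for constants $a$. So the identity $f=f^{cc}$ passes to uniform limits. ∎

## Appendix B. Related Work

**Transport layers on manifolds.** Cohen et al. (2021) introduced RCPMs and their soft-minimum relaxation. Sei (2013) had used convex combinations of potentials to build statistical models on spheres. Rezende and Racanière (2021) obtain $c$-concavity by computing a $c$-transform, which requires an inner optimization at each evaluation.

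**Cross-curvature.** The tensor $S$ comes from the regularity theory of Ma et al. (2005). Loeper (2009) related it to sectional curvature and tested it with two-site potentials. Our necessity argument is a positive-temperature version of that test.

Figalli et al. (2011) showed that nonnegative cross-curvature characterizes convexity of the set of potentials, for smooth costs on suitably convex domains. Léger et al. (2024) developed a synthetic version of the condition. Kim and McCann (2012) treated spheres, products and submersions, and the submersion statement in Theorem 5.1 adapts their principle. Delanoë and Rouvière (2013) treated positively curved locally symmetric spaces. Logarithmic costs, whose cross-curvature is a constant multiple of the squared pairing, appear in Wong and Yang (2022).

**The cut locus.** Villani conjectured that conditions of Ma–Trudinger–Wang type force injectivity domains to be convex. Loeper and Villani (2010) and Figalli et al. (2015) proved such results on nonfocal manifolds. Figalli et al. (2012) did so for nearly round spheres. These papers use lower bounds on $S$ with a penalty involving $\langle\xi,\eta\rangle$, and the extension of $A$ to $N$ also belongs to this literature. We prove the convexity statement that we need directly and claim no priority for it.

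Inequality (6) is a basic tool of Cordero-Erausquin et al. (2001). The principle behind Lemma 4.2, that gradient diffeomorphisms are optimal, goes back at least to Delanoë (2004).

**What is new here.** To our knowledge, the new results are the exact criterion at each temperature, its validity on arbitrary closed manifolds, the invertibility threshold, and the existence of finite positive thresholds. We also know of no earlier proof of nonnegative cross-curvature for all compact Lie groups.

## Appendix C. Proofs

### C.1 Proof of Theorem 3.1 and Corollary 3.2

Let $\sigma$ be as in the corollary, and write $\sigma(a,b)=a+\omega(b-a)$. Since $\omega(u)-\min(0,u)$ is bounded, $\omega'$ takes values arbitrarily close to $0$ and to $1$. Hence $\omega'(u_0)=\frac12$ for some $u_0$. For $\sigma=\operatorname{smin}_\gamma$, we have $u_0=0$ and $\omega''(0)=-1/(4\gamma)$.

Assume that every two-site potential built from $\sigma$ has an optimal map.

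**Step 1: The test potential.** Fix $v\in I_x$ and $\xi,\eta\in T_x\mathcal M$. For small $h$, put $v_\pm=v\pm h\eta\in I_x$ and $y_\pm=\exp_xv_\pm$. Let
$$\phi=\sigma\big(c(\cdot,y_-)-c(x,y_-),\ c(\cdot,y_+)-c(x,y_+)+u_0\big).$$
This function is Lipschitz on $\mathcal M$ and $C^2$ near $x$, with
$$\nabla\phi(x)=-v,\qquad\operatorname{Hess}\phi(x)=\tfrac12\big(A(v_+)+A(v_-)\big)+4h^2\omega''(u_0)\,\eta\otimes\eta .$$

**Step 2: Optimality bounds the Hessian.** By McCann's theorem, $T_\phi=T_f$ a.e. for some $c$-concave $f$. For a.e. $z$ near $x$, the vectors $-\nabla\phi(z)\in I_z$ and $-\nabla f(z)\in\Sigma_z$ have the same exponential, so they are equal. The Lipschitz function $f-\phi$ is therefore constant near $x$.

By Lemma A.2(i) and (ii), $x$ minimizes $c(\cdot,\exp_xv)-f$. Thus $\operatorname{Hess}\phi(x)\le A(v)$. Dividing this inequality by $h^2$ and letting $h\to0$ gives
$$S_v(\xi,\eta)\ge8\,\omega''(u_0)\langle\xi,\eta\rangle^2.\tag{8}$$

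**Step 3: Conclusion.** For the soft minimum, (8) says that $\gamma\le\gamma_\star$. This proves the theorem.

For the corollary, the standard expansion
$$A(v)(\xi,\xi)=|\xi|^2-\tfrac13\langle R(\xi,v)v,\xi\rangle+O(|v|^3)$$
shows that $S_0(\xi,\eta)$ is $\frac23$ times the sectional curvature when $\xi,\eta$ are orthonormal. A negative value gives $\gamma_\star=0$ and contradicts (8) for every $\sigma$. ∎

### C.2 Proof of Lemma 4.2

By Lemma A.1(iii), $T_{tf}$ is a local diffeomorphism. Since $\mathcal M$ is closed and connected, it is a covering map. The maps $T_{uf}$, $0\le u\le t$, form a homotopy from the identity to $T_{tf}$. The covering is therefore surjective on fundamental groups, so it has one sheet. Lemma A.2(iii), applied to $tf$, gives both conclusions. ∎

### C.3 Proof of Lemma 4.3

In Steps 1–3 we take $m=1$, so that $\phi=\psi^c$ with $\psi$ continuous.

**Step 1: Move the minimizers away from the cut locus.** Define the continuous function $\chi(z)=\max_y\big(\psi(y)-c(z,y)/(1-s)\big)$. By (6) and its equality case,
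$$\phi(x)=\min_z\big(c(x,z)/s-\chi(z)\big),$$
and every minimizing pair $(x,z)$ lies in the compact set
$$Z=\{(x,\exp_x(sv)):x\in\mathcal M,\ v\in\Sigma_x\}.$$

The cost is smooth near $Z$. Interpolating between $c$ and the constant $\max c$ with a cutoff gives a smooth $\tilde c\ge c$ that equals $c$ near $Z$. Put $F(x,z)=\tilde c(x,z)/s-\chi(z)$. Then $\phi(x)=\min_zF(x,z)$, and all minimizing pairs still lie in $Z$.

**Step 2: Apply a low-temperature soft minimum.** With $dz$ the normalized volume, let
$$f_\varepsilon(x)=-\varepsilon\log\int e^{-F(x,z)/\varepsilon}\,dz,\qquad0<\varepsilon\le\gamma .$$
This function is smooth. Let $\mathbb P_x$ be the law of $z$ with density proportional to $e^{-F(x,z)/\varepsilon}$.

Fix $\kappa>0$. By uniform continuity, the sets $\{z:F(x,z)\le\phi(x)+\kappa\}$ have volume at least some $b_\kappa>0$, independent of $x$. Hence
$$0\le f_\varepsilon-\phi\le\kappa+\varepsilon\log(1/b_\kappa),\qquad\mathbb P_x\big(F(x,z)>\phi(x)+2\kappa\big)\le e^{-\kappa/\varepsilon}/b_\kappa.\tag{9}$$
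In particular, $f_\varepsilon\to\phi$ uniformly.

Set $W=-\nabla_x\tilde c/s$ and $B=\operatorname{Hess}_x\tilde c/s$. By (3) and $\varepsilon\le\gamma$,
$$\nabla f_\varepsilon=-\mathbb EW,\qquad\operatorname{Hess}f_\varepsilon\le\mathbb EB-\gamma^{-1}\operatorname{Cov}(W).\tag{10}$$

**Step 3: Replace $W$ by a minimizing vector.** Let $V(x,z)$ be the radial retraction of $W(x,z)$ onto $\Sigma_x$. It is continuous in $(x,z)$, because the cut time is continuous and positive.

At a point $(x,\exp_x(sv))\in Z$ we have $W=V=v$ and $B=A_s(v)$. So the continuous function
$$e(x,z)=|W-V|+\|B-A_s(V)\|$$
vanishes wherever $F(x,z)=\phi(x)$. By compactness, its supremum over $\{F\le\phi+2\kappa\}$ tends to zero with $\kappa$. Together with (9), this gives $\sup_x\mathbb E\,e(x,z)\to0$ as $\varepsilon\to0$.

The vectors $W$ and $V$ are bounded independently of $\varepsilon$. Hence (10) implies (5) for small $\varepsilon$.

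**Step 4: Several potentials.** For general $m$, apply the above to each $\phi_i$ with tolerance $\delta'\le1$, obtaining $f_i$ and $V_i$. Let $f=\operatorname{smin}_\gamma(f_1,\dots,f_m)$, so that $\|f-\phi\|_\infty\le\delta'$.

At $x$, let $V$ be the mixture of the $V_i$ with the weights $\theta_i\propto e^{-f_i(x)/\gamma}$. The law of total covariance gives
$$\operatorname{Cov}(V)=\sum_i\theta_i\operatorname{Cov}(V_i)+\operatorname{Cov}_{i\sim\theta}(\mathbb EV_i).$$
The last term differs from $\operatorname{Cov}_{i\sim\theta}(\nabla f_i)$ by $O(\delta')$. Substituting the bounds for the $f_i$ into (3) gives (5) with error $O(\delta')$. Taking $\delta'$ small finishes the proof. ∎

### C.4 Proof of Proposition 4.4 and Theorem 4.1

Let $K_x$ be the convex hull of $\Sigma_x$. By Carathéodory's theorem, $K=\bigcup_xK_x$ is compact. Define
$$\tau=\max\{t\in[0,1]:tK\subset\Sigma\}.$$
The injectivity radius is positive, so $\tau>0$.

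Call $t\in(0,1)$ *good* if $tK\subset N$ and there are $s\in(0,1)$ and $\beta>0$ such that
$$A_t(\mathbb EV)\ge\mathbb EA_s(V)-\gamma^{-1}\operatorname{Cov}(V)+\beta g\tag{11}$$
for every $x$ and every random vector $V\in\Sigma_x$.

**Step 1: If $t$ is good, then $t\phi$ is $c$-concave for every $\phi$ as in Lemma 4.3.** Let $f_\delta$ be given by that lemma, with the value of $s$ from (11). The form $A$ is uniformly continuous on a compact neighborhood of $tK$ in $N$. For small $\delta$, the first bound in (5) therefore gives, at every $x$,
$$-t\nabla f_\delta\in N,\qquad A_t(-\nabla f_\delta)\ge A_t(\mathbb EV)-\tfrac\beta2g .$$
The second bound in (5), combined with (11), gives
$$\operatorname{Hess}f_\delta\le A_t(\mathbb EV)-(\beta-\delta)g .$$
So Lemma 4.2 applies once $\delta$ is small and less than $\beta/2$. It shows that $tf_\delta$ is $c$-concave and that
$$-t\nabla f_\delta(x)\in\Sigma_x\quad\text{for all }x.\tag{12}$$
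By Lemma A.2(iv), $t\phi$ is $c$-concave.

**Step 2: If $t$ is good, then $t\le\tau$.** Fix $x_0$ and $w\in K_{x_0}$. Apply Step 1 with $m=1$ to
$$\phi(x)=\min_y\big(c(x,y)-c(x_0,y)\big),$$
which vanishes at $x_0$. By (7), $\phi(\exp_{x_0}\xi)\le-\langle v,\xi\rangle+O(|\xi|^2)$ for every $v\in\Sigma_{x_0}$. A finite convex combination of these bounds gives
$$\phi(\exp_{x_0}\xi)\le-\langle w,\xi\rangle+C|\xi|^2$$
for small $\xi$. Thus $\phi(\exp_{x_0}\xi)+\langle w,\xi\rangle-(C+1)|\xi|^2$ has a strict local maximum at $0$.

Since $f_\delta\to\phi$ uniformly, the same expression with $f_\delta$ in place of $\phi$ has local maxima at points $\xi_\delta\to0$. The first-order condition gives $\nabla f_\delta(\exp_{x_0}\xi_\delta)\to-w$ in $T\mathcal M$. By (12) and closedness of $\Sigma$, we get $tw\in\Sigma$. Hence $tK\subset\Sigma$.

**Step 3: Every $t\in(0,\tau)$ is good.** The convex set $tK_x$ lies in $(t/\tau)\Sigma_x\subset I_x$, so the function in (4) is concave on it. Jensen's inequality for $tV$ gives
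$$A(t\,\mathbb EV)\ge\mathbb EA(tV)-t^2\gamma^{-1}\operatorname{Cov}(V).$$
Dividing by $t$ and using $t\le1$, we obtain
$$A_t(\mathbb EV)\ge\mathbb EA_t(V)-\gamma^{-1}\operatorname{Cov}(V).\tag{13}$$
Choose $s\in(t,1)$. By Lemma A.1(i) and compactness, $A_t-A_s\ge\beta g$ on $\Sigma$ for some $\beta>0$. This proves (11).

**Step 4: $\tau=1$.** Suppose $\tau<1$. Every $w\in K_x$ equals $\mathbb EV$ for some random $V\in\Sigma_x$. Since $\tau\Sigma$ is a compact subset of $I$, the right side of (13) stays bounded as $t\uparrow\tau$. Lemma A.1(ii) gives $\tau w\in N$. Hence $\tau K\subset N$, and (13) holds at $t=\tau$ by continuity.

Choose $s\in(\tau,1)$ and $\beta>0$ with $A_\tau-A_s\ge2\beta g$ on $\Sigma$. Because $N$ is open and $K$ is compact, there is $t\in(\tau,s)$ such that $tK\subset N$ and $A_t\ge A_\tau-\beta g$ on $K$. For this $t$,
$$A_t(\mathbb EV)\ge\mathbb EA_\tau(V)-\gamma^{-1}\operatorname{Cov}(V)-\beta g\ge\mathbb EA_s(V)-\gamma^{-1}\operatorname{Cov}(V)+\beta g .$$
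So $t$ is good and exceeds $\tau$, which contradicts Step 2.

**Step 5: Conclusion.** Since $\tau=1$, we have $K_x=\Sigma_x$, so $\Sigma_x$ is convex. By Steps 1 and 3, $t\phi$ is $c$-concave for all $t\in(0,1)$. Letting $t\uparrow1$ and using Lemma A.2(iv) proves Proposition 4.4, and with it (a)$\Rightarrow$(b).

For (b)$\Rightarrow$(c), each function $c(\cdot,y)+\alpha$ is $c$-concave by Lemma A.2(i). This settles finitely supported $\nu$. Such measures are weakly dense, and weak convergence of $\nu$ implies uniform convergence of $\phi_{\gamma,\nu}$ by equicontinuity. So Lemma A.2(iv) gives (c).

Finally, (c)$\Rightarrow$(d) is McCann's theorem, and (d)$\Rightarrow$(a) is Theorem 3.1. ∎

### C.5 Proof of Theorem 4.5

Write $\phi=\phi_{\gamma,\nu}$ and $U=\{x:\nu(\mathrm{Cut}(x))=0\}$. In Steps 1–3, fix $\gamma'\in(\gamma,\gamma_\star)$.

**Step 1: When two points collide.** Suppose $x,x'\in U$ and $T(x)=T(x')=y$. We claim that $D=c(x',\cdot)-c(x,\cdot)$ is constant $\nu$-a.e.

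By Theorem 4.1 and Lemma A.2, both $x$ and $x'$ minimize $c(\cdot,y)-\phi$. Therefore
$$D(y)=\phi(x')-\phi(x)=-\gamma\log\int e^{-D/\gamma}\,d\theta_x .$$
Let $\nu'=e^{c(x,\cdot)/\gamma'}\theta_x$ and $\phi'=\phi_{\gamma',\nu'}$. This potential is $c$-concave, and by (2) its map also sends $x$ to $y$. So $x$ minimizes $c(\cdot,y)-\phi'$, which gives
$$D(y)\ge\phi'(x')-\phi'(x)=-\gamma'\log\int e^{-D/\gamma'}\,d\theta_x .$$
By strict Jensen's inequality, $-u\log\int e^{-D/u}d\theta_x$ is strictly increasing in $u>0$ unless $D$ is constant $\theta_x$-a.e. Since $\gamma'>\gamma$ and $\theta_x$ is equivalent to $\nu$, the claim follows.

**Step 2: Proof of (i).** Here $U=\mathcal M$, and $\phi$ is $C^1$ by dominated convergence. If $x\ne x'$, then $\nabla D(z)=\log_zx-\log_zx'$ is nonzero outside the two cut loci. Every level set of $D$ therefore has volume zero, and Step 1 shows that $T$ is injective. It is surjective by Lemma A.2(iii). A continuous bijection of $\mathcal M$ is a homeomorphism.

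**Step 3: Proof of (ii).** We use a variant of the distance-to-landmarks embedding of Gromov (1983). If $r$ is small, every $r$-dense finite set $Y$ has two properties:

1. The function $c(x',\cdot)-c(x,\cdot)$ is nonconstant on $Y$ whenever $x\ne x'$.
2. The function $\langle\log_x(\cdot),\xi\rangle$ is nonconstant on $Y\setminus\mathrm{Cut}(x)$ for every unit vector $\xi\in T_x\mathcal M$.

Suppose property 1 fails along a sequence $r_k\to0$, at points $x_k\to x$ and $x_k'\to x'$. If $x\ne x'$, the limiting function $D$ is constant on $\mathcal M$. This is impossible because $D(x)>0>D(x')$.

If $x=x'$, write $x_k'=\exp_{x_k}(h_k\xi_k)$ with $h_k\downarrow0$ and, along a subsequence, unit vectors $\xi_k\to\xi$. The functions $(c(x_k',\cdot)-c(x_k,\cdot))/h_k$ converge uniformly near $x$ to $-\langle\log_x(\cdot),\xi\rangle$. This limit would be constant near $x$, which is false. A failure of property 2 leads to the same contradiction.

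Property 1 and Step 1 show that $T$ is injective on $U$.

At $x\in U$, let $V=\log_xy$ with $y\sim\theta_x$. By property 2, $\operatorname{Cov}(V)>0$. The set $I_x$ is convex by Proposition 4.4. Jensen's inequality for (4) at temperature $\gamma'$, together with (3), gives
$$A(\mathbb EV)-\operatorname{Hess}\phi(x)\ge\Big(\frac1\gamma-\frac1{\gamma'}\Big)\operatorname{Cov}(V)>0 .$$
By Lemma A.1(iii), $T$ is a local diffeomorphism on $U$. This proves (ii).

**Step 4: Proof of (iii).** Approximate the two-site measure of Theorem 3.1 weakly by measures with smooth positive densities. Their potentials converge uniformly, so by Lemma A.2(iv) one of them is not $c$-concave. That potential is $C^1$, so by Lemma A.2(iii) its map is not injective. ∎

### C.6 Proof of Theorem 5.1

**Step 1: Lie groups.** By invariance, it suffices to work at the identity. The curvature tensor is parallel, and $R(\xi,v)v=-\frac14\operatorname{ad}_v^2\xi$.

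On the complexified Lie algebra, $H_v=\frac i2\operatorname{ad}_v$ is Hermitian and depends linearly on $v$. In a parallel frame, the Jacobi equation reads $J''+H_v^2J=0$. Hence $N_e$ is the convex set $\{v:\|H_v\|<\pi\}$, and on this set
$$A(v)=H_v\cot H_v .$$
The partial fraction expansion of the cotangent gives
$$A(v)=\mathrm{Id}+\sum_{k\ge1}\Big(2\,\mathrm{Id}-k\pi(k\pi-H_v)^{-1}-k\pi(k\pi+H_v)^{-1}\Big).$$
For positive definite $P$, the quantity
$$\langle\xi,P^{-1}\xi\rangle=\max_\zeta\big(2\operatorname{Re}\langle\xi,\zeta\rangle-\langle\zeta,P\zeta\rangle\big)$$
is convex in $P$. Each term of the series, evaluated at $(\xi,\xi)$, is therefore concave in $v$. It follows that $S\ge0$ and $\gamma_\star=\infty$.

**Step 2: Submersions.** Let $q:\mathcal M\to\mathcal B$ be a Riemannian submersion. It does not increase distances, and geodesics lift horizontally. Hence
$$\min_{x\in q^{-1}(b)}c(x,y)=c_{\mathcal B}(b,q(y)).$$
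Consequently $(f\circ q)^c=f^c\circ q$ for continuous $f$ on $\mathcal B$. So $f$ is $c$-concave if and only if $f\circ q$ is.

Soft minima commute with composition by $q$. Property (b) of Theorem 4.1 therefore passes from $\mathcal M$ to $\mathcal B$. Applying this to $G\to G/H$ proves the last assertion. ∎

### C.7 Proof of Theorem 5.2

Multiplying the metric by a constant $\lambda>0$ multiplies $\gamma_\star$ by $\lambda$. It suffices to find one metric with $0<\gamma_\star<\infty$.

**Step 1: Cross-curvature on a surface.** Let $\mathcal K$ be the Gauss curvature and put $k_v(t)=\mathcal K(\exp_x(tv))$. For $v\in N_x$, let $j$ solve
$$j''+|v|^2k_vj=0,\qquad j(0)=1,\quad j(1)=0 .$$
The form $A(v)$ has eigenvalue $1$ along $v$ and eigenvalue $-j'(0)$ orthogonally to $v$. Integrating the equation against $1-t$ gives
$$A(v)(\xi,\xi)=|\xi|^2-a(v)(\xi\wedge v)^2,\qquad a(v)=\int_0^1(1-t)k_v(t)j(t)\,dt,$$
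where $\wedge$ is the determinant in an orthonormal frame. The function $a$ is smooth, and
$$S_v(\xi,\eta)=2a\,(\xi\wedge\eta)^2+4\,\partial_\eta a\,(\xi\wedge\eta)(\xi\wedge v)+\partial_\eta^2a\,(\xi\wedge v)^2.\tag{14}$$

For constant curvature $1$, we get
$$a^0(v)=\frac{1-|v|\cot|v|}{|v|^2}=\frac13+\frac{|v|^2}{45}+O(|v|^4).$$
Call the corresponding tensor $S^0$. Loeper (2011) proved that $S^0_v(\xi,\eta)>0$ for orthonormal $\xi,\eta$ and $|v|<\pi$. By compactness, there are $C,\beta>0$ such that
$$S^0_v(\xi,\eta)+C\langle\xi,\eta\rangle^2\ge\beta\qquad(|v|\le2,\ |\xi|=|\eta|=1).\tag{15}$$

**Step 2: The metric.** Let $g_0$ be the metric of curvature $1$ on $\mathbb{RP}^2$, which has diameter $\pi/2$. Take normal coordinates $z=(z_1,z_2)$ at a point $o$. Choose a smooth function $w$, compactly supported in the unit disc, that equals $z_1^4$ near $0$. Set
$$u_\varepsilon(z)=\varepsilon^4w(z/\varepsilon),\qquad g_\varepsilon=e^{2u_\varepsilon}g_0 .$$
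Then $g_\varepsilon\to g_0$ in $C^3$. The curvature $\mathcal K=e^{-2u_\varepsilon}(1-\Delta_{g_0}u_\varepsilon)$ equals $1$ outside $B_\varepsilon=\{|z|<\varepsilon\}$. It satisfies
$$\|\mathcal K-1\|_{C^1}=O(\varepsilon),\qquad\|\mathcal K\|_{C^2}=O(1),$$
and near $o$ we have $\mathcal K=1-12z_1^2+O(|z|^4)$.

**Step 3: $\gamma_\star>0$ for small $\varepsilon$.** All estimates in this step are uniform in $x$ and $|v|\le2$.

A $g_\varepsilon$-geodesic of length at most $2$ spends length $O(\varepsilon)$ in $B_\varepsilon$. Indeed, $|z|^2$ has second derivative at least $1$ along unit-speed geodesics in some fixed ball around $o$. Each visit to $B_\varepsilon$ thus has length $O(\varepsilon)$, and the geodesic must leave the fixed ball between visits.

The $C^3$ bound on the metrics bounds the first two derivatives of the exponential maps. So, in the norm of $L^1[0,1]$,
$$\|k_v-1\|+\|\partial_vk_v\|=O(\varepsilon),\qquad|v|\,\|\partial_v^2k_v\|=O(\varepsilon).$$

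Solutions of a linear differential equation depend smoothly on its coefficient in $L^1$. Since $4<\pi^2$, it follows that $a$ is a fixed smooth function of $(|v|^2,k_v)$ on a neighborhood of $[0,4]\times\{1\}$ in $\mathbb R\times L^1[0,1]$. The chain rule gives
$$|a-a^0|+|\partial_v(a-a^0)|+|v|\,|\partial_v^2(a-a^0)|=O(\varepsilon).$$
By (14), $S-S^0=O(\varepsilon)$ on unit vectors.

For small $\varepsilon$ the diameter is less than $2$, so these estimates cover every $I_x$. Then (15) gives $S\ge-C\langle\xi,\eta\rangle^2$, and hence $\gamma_\star\ge2/C$.

**Step 4: $\gamma_\star<\infty$.** Fix such an $\varepsilon$ and take $x=o$. As $v\to0$, we have $k_v(t)=1-12t^2v_1^2+O(|v|^3)$. The solution $j$ equals $1-t+O(|v|^2)$ and differs from its round counterpart by $O(|v|^4)$. Since $\int_0^1t^2(1-t)^2dt=\frac1{30}$,
$$a(v)=\frac13+\frac{|v|^2}{45}-\frac25v_1^2+O(|v|^3).$$
Taking $\xi=\eta=e_1$ and $v=he_2$ in (14) gives
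$$S_v(e_1,e_1)=h^2\Big(\frac2{45}-\frac45+O(h)\Big).$$
This is negative for small $h\neq0$, so $\gamma_\star<\infty$. ∎
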